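\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TS}{\textsc{TS-Cascade}}

\title{A Short Regret Analysis of Thompson Sampling\\ for Cascading Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cascading bandits model a recommender that learns from clicks which $K$ of $L$ items to display. Zhong, Cheung and Tan proved that their Thompson sampling algorithm, \TS, has expected regret $O(\sqrt{KLT}\log T+L\log^{5/2}T)$ over $T$ steps. We give a short proof of this theorem for the unmodified algorithm, and obtain the stronger bound $O(\sqrt{LT}\log T)$. The proof replaces the nonlinear reward by a linear lower bound that is exact at the optimal list, and then compares the displayed list with an independent copy of itself. The only concentration inequality it uses is Chernoff's bound for Bernoulli variables. The resulting bound is within a factor $\log T$ of the known minimax lower bound.
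\end{abstract}

\section{Introduction}\label{sec:intro}

A recommender system has room to show only a few of its items, and it learns about an item only when a user looks at it. In the cascade model of \citet{craswell}, the user reads a list of $K$ out of $L$ items from the top and leaves after the first click. In the \emph{cascading bandit} problem \citep{kveton,combes}, the click probabilities are unknown, and an agent chooses $T$ lists in turn with the aim of collecting as many clicks as possible.

\citet{zhong}, extending their conference paper \citep{cheung}, studied a Gaussian form of Thompson sampling \citep{thompson} for this problem, called \TS. Their main theorem (Theorem~4.1 in the arXiv version) bounds its expected regret by
\begin{equation}\label{eq:original}
O\big(\sqrt{KLT}\log T+L\log^{5/2}T\big),
\end{equation}
with an absolute implied constant. Three things complicate the analysis: the reward is nonlinear, the feedback depends on the list, and the Gaussian samples need not lie in $[0,1]$.

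\medskip\noindent\textbf{Main Contributions.}
First, we give a simpler proof of \eqref{eq:original}. We weight each position by the probability that a user reaches it in the \emph{optimal} list, and carry out the whole analysis with the resulting linear score. This deals with the three complications together. The score underestimates the reward and is exact at the optimal list. Its weights underestimate the observation probabilities. Finally, sorting maximizes it for every real vector, whether or not its entries are probabilities. The regret of one step then follows from a single chain of inequalities, displayed in \eqref{eq:chain}.

Most of the apparatus of the original proof becomes unnecessary. We do not define a family of ``unsaturated'' lists, prove that the algorithm enters it, or compare with its least uncertain member. We do not clip the samples or expand differences of products. We also need no high-probability event for the samples, no Gaussian tail estimates and no initial burn-in period.

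Second, the same proof gives $O(\sqrt{LT}\log T)$, which removes both the factor $\sqrt K$ and the additive term from \eqref{eq:original}. To our knowledge, no bound independent of $K$ was previously known for \TS.

\medskip\noindent\textbf{Literature Review.}
The only earlier proof of \eqref{eq:original} that we know is that of \citet{cheung} and \citet{zhong}, which adapts the saturated-arm method of \citet{agrawal}. Our position weights and their two order properties already occur in that proof. There they certify that an optimistic sample selects an unsaturated list, after which the argument returns to the nonlinear reward. \citet{zoghi} had isolated the same two properties, as ``decreasing examination'' and ``optimal examination'', in a gap-dependent analysis of an elimination algorithm. Our observation is that, for \TS, one never has to return to the nonlinear reward.

For linear rewards, comparing a sample with an optimistic one, at a cost of the reciprocal of the probability of optimism, is an established technique \citep{abeille,russo,janz}. The closest use is by \citet{huang}. They use an independent copy of the sample to obtain regret $O(\sqrt{KLT}\log T)$ for an algorithm with one shared Gaussian seed, when rewards are additive and all chosen items are observed. Lemma~\ref{lem:copy} is a version of this technique. It controls the seed through its second moment, as \citet{kitamura} do for a modified form of linear Thompson sampling.

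Among upper confidence bound algorithms, \citet{wang} obtained regret $O(\sqrt{KLT\log T})$. \citet{vial} showed that variance-aware confidence bounds achieve $\tilde O(\sqrt{LT})$, and proved a lower bound of order $\sqrt{LT}$; see also \citet{liu} for more general models. The idea that small variances compensate for long lists comes from these two papers, and it motivates Lemma~\ref{lem:width}. We do not invoke any result from the works in this review.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:setup} defines the problem. Section~\ref{sec:ts} recalls the algorithm, states the regret bound and proves it. Section~\ref{sec:summary} concludes. Appendix~\ref{app:useful} states Chernoff's bound, and Appendix~\ref{app:proofs} derives from it the confidence interval used in the proof.

\section{Problem Setup}\label{sec:setup}

Each item $i\in[L]:=\{1,\dots,L\}$ has an unknown click probability $w(i)\in[0,1]$. For the analysis, we label the items so that $w(1)\ge\dots\ge w(L)$. A \emph{list} is a sequence $S=(i_1,\dots,i_K)$ of distinct items, where $1\le K\le L$.

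The variables $W_t(i)\sim\mathrm{Bern}(w(i))$ are independent over all steps $t$ and items $i$. At step $t$, the agent displays a list $S_t=(i_1^t,\dots,i_K^t)$, chosen from its history $H_t$ before that step and its own randomness. It observes $W_t(i_k^t)$ exactly when $W_t(i_j^t)=0$ for all $j<k$. We write $O_t$ for the set of observed items. The agent receives a click if $W_t(i)=1$ for some $i\in O_t$.

The probability that a list $S$ receives a click is
\[
r(S):=1-\prod_{k=1}^K\big(1-w(i_k)\big),
\]
and $S^*:=(1,\dots,K)$ maximizes it. The gap of a list and the expected cumulative regret are
\[
\Delta(S):=r(S^*)-r(S)\in[0,1],\qquad \Reg(T):=\sum_{t=1}^T\E\,\Delta(S_t).
\]
We abbreviate $\E[\,\cdot\mid H_t]$ to $\E_t$. Logarithms are natural, and inequalities between vectors are coordinatewise.

\section{The \TS{} Algorithm}\label{sec:ts}

Algorithm~\ref{alg:ts} is the algorithm of \citet{zhong}. Here $N_t(i)$ is the number of observations of item $i$ before step $t$, and $\hat w_t(i)$ is their average, taken to be $0$ when $N_t(i)=0$. Ties may be broken by any rule available to the agent.

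\begin{algorithm}[ht]
\caption{\TS{} \citep{zhong}}\label{alg:ts}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State For each $i\in[L]$, put $\hat\nu_t(i)=\hat w_t(i)(1-\hat w_t(i))$ and
\[
b_t(i)=\frac{\log(t+1)}{N_t(i)+1},\qquad
\sigma_t(i)=\max\Big\{\sqrt{\hat\nu_t(i)\,b_t(i)},\ b_t(i)\Big\}.
\]
\State Draw a fresh scalar $Z_t\sim\mathcal N(0,1)$ and form the vector $\theta_t=\hat w_t+Z_t\sigma_t$.
\State Display the list $S_t$ of the $K$ items with largest $\theta_t(i)$, in nonincreasing order of $\theta_t(i)$.
\State Update the counts and averages of the items in $O_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Problem-independent]\label{thm:main}
Let $p:=\Pr[\mathcal N(0,1)\ge6]$, a positive absolute constant. For all $1\le K\le L$, all $w\in[0,1]^L$ and all $T\ge1$, \TS{} satisfies
\[
\Reg(T)\le\frac{16}{p}\,\sqrt{LT}\,\log(T+1).
\]
In particular, \eqref{eq:original} holds for $T\ge2$ with a constant independent of $K$, $L$, $T$ and $w$.
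\end{theorem}

\begin{table}[ht]
\centering
\caption{Worst-case regret in cascading bandits. The lower bound assumes that $T\ge L$ and that $L/K$ is an integer at least $4$.}\label{tab:bounds}
\medskip
\begin{tabular}{lll}
\toprule
Algorithm & Reference & Bound\\
\midrule
\TS & Theorem~\ref{thm:main} & $O(\sqrt{LT}\log T)$\\
\TS & \citet{zhong} & $O(\sqrt{KLT}\log T+L\log^{5/2}T)$\\
\textsc{CUCB} & \citet{wang} & $O(\sqrt{KLT\log T})$\\
\textsc{CascadeKL-UCB} & \citet{vial} & $\tilde O(\sqrt{LT})$\\
\midrule
Any algorithm & \citet{vial} & $\Omega(\sqrt{LT})$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:bounds} places the theorem among the known bounds. The constant $16/p$ is about $1.6\times10^{10}$, whereas the original proof carries a factor $e^{8064}$. Neither constant is optimized.

We prove the theorem through four lemmas. The first concerns the linear score. For $k\in[K]$, a vector $v\in\mathbb R^L$ and a list $S=(i_1,\dots,i_K)$, define
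\[
\alpha(k):=\prod_{j<k}\big(1-w(j)\big),\qquad
v[S]:=\sum_{k=1}^K\alpha(k)\,v(i_k).
\]
The weights do not depend on $S$, and $v[S]$ is linear and nondecreasing in $v$.

\begin{lemma}\label{lem:score}
Let $S=(i_1,\dots,i_K)$ be a list.
\begin{enumerate}
\item[(a)] If $S$ lists the $K$ largest coordinates of $v\in\mathbb R^L$ in nonincreasing order, then $v[S]\ge v[S']$ for every list $S'$.
\item[(b)] When $S$ is displayed, item $i_k$ is observed with probability at least $\alpha(k)$.
\item[(c)] We have $w[S]\le r(S)\le1$ and $w[S^*]=r(S^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With the convention $\alpha(K+1):=0$,
\[
v[S]=\sum_{k=1}^K\big(\alpha(k)-\alpha(k+1)\big)\big(v(i_1)+\dots+v(i_k)\big).
\]
The coefficients are nonnegative, and the sorted list maximizes every partial sum. This proves~(a). Item $i_k$ is observed with probability $q_k:=\prod_{j<k}(1-w(i_j))$. Since $\alpha(k)$ is the product of the $k-1$ smallest of the nonnegative numbers $1-w(i)$, we have $q_k\ge\alpha(k)$, with equality for $S=S^*$. This proves~(b). Summing over the position of the click gives $r(S)=\sum_k q_k w(i_k)$, and (c) follows.
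\end{proof}

Thus $S_t$ maximizes $\theta_t[\,\cdot\,]$, although the agent does not know the weights. We need one good event, which is determined by $H_t$:
\[
\calE_t:=\big\{\,|\hat w_t(i)-w(i)|\le6\sigma_t(i)\ \text{ for all } i\in[L]\,\big\}.
\]

\begin{lemma}\label{lem:conc}
For every $t\ge1$, we have $\Pr[\calE_t^c]\le 2L/(t+1)$.
\end{lemma}

This is a confidence interval of the empirical Bernstein type \citep{audibert}; a direct proof is in Appendix~\ref{app:proofs}. The next lemma is the central step. It bounds the regret of one step in terms of the \emph{width} of the displayed list, defined by
\[
m_t(S):=\min\{1,\sigma_t[S]\}.
\]

\begin{lemma}\label{lem:copy}
On $\calE_t$, we have $\displaystyle \E_t\,\Delta(S_t)\le\frac4p\sqrt{\E_t\big[m_t(S_t)^2\big]}$.
\end{lemma}

\begin{proof}
Condition on a history for which $\calE_t$ holds, and drop the subscript $t$. Let $(Z',\theta',S')$ be an independent copy of $(Z,\theta,S)$. Suppose that $Z'\ge6$. By the definition of $\calE_t$, we have $w\le\theta'$ and $\theta\le w+(6+Z)\sigma$. By Lemma~\ref{lem:score}(a), $S'$ maximizes $\theta'[\,\cdot\,]$ and $S$ maximizes $\theta[\,\cdot\,]$. Using Lemma~\ref{lem:score}(c) in the first and last steps, we obtain
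\begin{equation}\label{eq:chain}
\begin{aligned}
r(S^*)=w[S^*]\le\theta'[S^*]\le\theta'[S']
&=\theta[S']+(Z'-Z)\,\sigma[S']\\
&\le\theta[S]+(Z'-Z)\,\sigma[S']\\
&\le r(S)+(6+Z)\,\sigma[S]+(Z'-Z)\,\sigma[S'].
\end{aligned}
\end{equation}
Both $6+Z$ and $Z'-Z$ are at most $|Z|+|Z'|$. It follows that
\begin{equation}\label{eq:pointwise}
\Delta(S)\,\mathbf 1\{Z'\ge6\}\le\big(|Z|+|Z'|\big)\big(m(S)+m(S')\big).
\end{equation}
Indeed, for $Z'\ge6$ this comes from \eqref{eq:chain} if $\sigma[S]$ and $\sigma[S']$ are both at most $1$, and otherwise the right side is at least $6>\Delta(S)$. For $Z'<6$ the left side is zero.

Now take expectations in \eqref{eq:pointwise}. By independence, the left side gives $p\,\E\,\Delta(S)$. The two factors on the right have $L^2$ norms at most $2$ and $2\sqrt{\E[m(S)^2]}$, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

It remains to relate the width to the observation counts. No factor $K$ appears here, because $w[S]\le1$ however long the list is.

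\begin{lemma}\label{lem:width}
On $\calE_t$, every list $S$ satisfies $m_t(S)^2\le7\,b_t[S]$.
\end{lemma}

\begin{proof}
Drop the subscript $t$. For each item, $\hat\nu\le\hat w\le w+6\sigma$ and $b\le\sigma$, so
$\sigma^2=b\max\{\hat\nu,b\}\le b\,(w+6\sigma)$.
The Cauchy--Schwarz inequality with weights $\alpha(k)$ and Lemma~\ref{lem:score}(c) give
\[
\sigma[S]^2\le b[S]\,\big(w[S]+6\sigma[S]\big)\le b[S]\,\big(1+6\sigma[S]\big).
\]
Since $s\mapsto s^2/(1+6s)$ is increasing on $[0,\infty)$, we conclude that
$b[S]\ge m(S)^2/(1+6m(S))\ge m(S)^2/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bound the gap by $1$ outside $\calE_t$. Lemmas~\ref{lem:copy} and~\ref{lem:width}, followed by Jensen's inequality, give
\begin{equation}\label{eq:onestep}
\E\,\Delta(S_t)\le\Pr[\calE_t^c]+\frac4p\sqrt{7\,\E\,b_t[S_t]}.
\end{equation}
A probability is at most its square root, so $\Pr[\calE_t^c]\le\sqrt{2L/t}$ by Lemma~\ref{lem:conc}. These terms sum to at most $2\sqrt{2LT}$.

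Next, apply Lemma~\ref{lem:score}(b) conditionally on $(H_t,S_t)$. Since $N_t(i)+1=n$ at the $n$th observation of item $i$,
\[
\sum_{t=1}^T\E\,b_t[S_t]\le\E\sum_{t=1}^T\sum_{i\in O_t}\frac{\log(t+1)}{N_t(i)+1}
\le L\log(T+1)\sum_{n=1}^T\frac1n\le2L\log^2(T+1).
\]
The last step uses $1+\log T\le2\log(T+1)$. Summing \eqref{eq:onestep} over $t$ and applying the Cauchy--Schwarz inequality yields
\[
\Reg(T)\le2\sqrt{2LT}+\frac{4\sqrt{14}}{p}\sqrt{LT}\log(T+1)\le\frac{16}{p}\sqrt{LT}\log(T+1),
\]
because $4\sqrt{14}<15$ and $2\sqrt2<(\log2)/p$.
\end{proof}

\section{Summary and Future Work}\label{sec:summary}

We have shown that \TS{} has regret $O(\sqrt{LT}\log T)$, which contains the main theorem of \citet{zhong}. After Lemma~\ref{lem:score}, the product form of the reward plays no further role. The other results of that paper, on Beta updates, linear generalization and lower bounds, are not treated here.

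Two questions remain. One is how much of the factor $\log T$ is necessary for this algorithm. The other, raised by \citet{zhong}, is to prove a problem-independent bound for Thompson sampling with Beta updates. Lemma~\ref{lem:score} applies to that algorithm as well, since it also sorts its samples. However, Lemma~\ref{lem:copy} uses the shared seed to make all items optimistic at once, so independent samples would need a further argument.

\appendix

\section{A Useful Theorem}\label{app:useful}

For $q\in[0,1]$ and $u\in(0,1)$, let $\KL(q,u):=q\log\frac qu+(1-q)\log\frac{1-q}{1-u}$, with $0\log0=0$. We use the two-sided form of Chernoff's bound; see \citet[Theorem~1]{hoeffding} or \citet[Corollary~10.4]{lattimore}.

\begin{theorem}[Chernoff's bound]\label{thm:chernoff}
Let $\bar Y_n$ be the average of $n\ge1$ independent Bernoulli variables with mean $u\in(0,1)$. For every $x>0$,
\[
\Pr\big[\,n\,\KL(\bar Y_n,u)\ge x\,\big]\le2e^{-x}.
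\]
\end{theorem}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:proofs}

\begin{proof}
Fix an item $i$, drop the indices $i$ and $t$ from the notation, and suppose that $|\hat w-w|>6\sigma$. Then $N\ge1$, since $N=0$ would give $6\sigma\ge6\log2>1$. We may also assume $0<w<1$, since otherwise $\hat w=w$ almost surely when $N\ge1$.

Let $u$ lie between $\hat w$ and $w$, at distance $x\sigma$ from $\hat w$. The function $u(1-u)$ is $1$-Lipschitz on $[0,1]$, and both $\hat\nu$ and $\sigma$ are at most $\sigma^2/b$. Hence $u(1-u)\le\hat\nu+x\sigma\le(1+x)\sigma^2/b$, and
\[
\KL(\hat w,w)=\int_{\hat w}^{w}\frac{u-\hat w}{u(1-u)}\,du
\ \ge\ b\int_0^6\frac{x}{1+x}\,dx=(6-\log7)\,b>4b\ge\frac{2\log(t+1)}{N}.
\]

Whether an item is observed at a step is decided independently of its outcome at that step. Its successive observations may therefore be read from a fixed i.i.d.\ $\mathrm{Bern}(w)$ sequence with running averages $\bar Y_n$, so that $\hat w=\bar Y_N$. We have shown that if $\calE_t$ fails, then $n\,\KL(\bar Y_n,w)\ge2\log(t+1)$ for some item and some $1\le n<t$. By Theorem~\ref{thm:chernoff} and a union bound,
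\[
\Pr[\calE_t^c]\le\frac{2L(t-1)}{(t+1)^2}\le\frac{2L}{t+1}.\qedhere
\]
\end{proof}

\end{document}
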